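# LOWER BOUNDS FOR COLUMN CONSTRAINED ORBITOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column constrained orbitopes are the convex hulls of the binary $m\times n$-matrices with lexicographically sorted columns and $k$ 1-entries per column. They were introduced by Hojny, Pfetsch, and Schmitt as a tool for symmetry handling. In this paper, we prove that for $21\le n\le k\le m/2$ all their extended formulations have $\Omega(mn^2k)$ inequalities. In this range, dynamic programming thus yields a formulation of optimal order $\Theta(mk)$ whenever $n$ is fixed. We also reduce the time for linear optimization from $\mathcal O(mn^3k)$ to $\mathcal O(mn^2k)$. In the above range with $k\ge m^{\Omega(1)}$, any further polynomial saving would carry over to the minimum weight clique problem.

## 1. Introduction

Binary programs that assign objects to interchangeable classes are highly symmetric, and a solver that ignores this meets many copies of each solution. A typical example is balanced graph partitioning, where $m$ nodes are distributed over $n$ parts of size $k=m/n$. If the assignment is stored in a binary $m\times n$-matrix, renaming the parts permutes the columns. One may therefore require the matrix to be *sorted*, i.e., binary with lexicographically non-increasing columns.

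The convex hull of all sorted matrices is the *full orbitope* $O_{m,n}$ of Kaibel and Pfetsch [7]. To exploit the sizes of the parts as well, Hojny, Pfetsch, and Schmitt [4] defined, for $k\in[m]:=\{1,\dots,m\}$, the *column constrained orbitope*

$$C^{=k}_{m,n}:=\operatorname{conv}\big\{X\in\{0,1\}^{m\times n} : X \text{ is sorted and all its column sums equal } k\big\}.$$

Building on Loos [10], they optimize over this polytope in time $\mathcal O(mn^3k)$. They also give an extended formulation of size $\mathcal O(m^2)$ for two columns and ask for smaller descriptions of $C^{=k}_{m,n}$. Without the column constraints, the size is only linear in $m$: Kaibel and Loos [5, 6] describe $O_{m,n}$ with $\mathcal O(mn^3)$ inequalities. We write $\operatorname{xc}(P)$ for the least number of inequalities in an extended formulation of $P$. For neither polytope are we aware of a published lower bound on this number of larger order than the dimension, which is at most $mn$.

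In this paper, we show that

$$\operatorname{xc}(C^{=k}_{m,n})=\Omega(mn^2k)\qquad\text{for } 21\le n\le k\le m/2,$$

with an absolute constant (Theorem 9). For $k=\lfloor m/2\rfloor$, this is quadratic in the number of original variables. For each fixed $n\ge21$, the bound is tight, so the column constraints increase the size by a factor of order $k$.

We further improve the algorithm of [4] by a factor of $n$ (Theorem 1) and give two reductions that limit what else can be gained (Theorem 11). Under the minimum weight clique hypothesis, the time $\mathcal O(mn^2k)$ admits no polynomial saving in the above range if $k\ge m^{\Omega(1)}$. Under the strong exponential time hypothesis, the factor $mk$ admits no polynomial saving, even at the price of an arbitrary polynomial in $n$.

We start with the upper bounds. Afterwards, we construct a face of $C^{=k}_{m,n}$ that encodes $\Omega(mn^2k)$ cliques of complete 10-partite graphs, from which the lower bounds are derived.

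## 2. Column Constrained Orbitopes

We abbreviate $(s,t]:=\{s+1,\dots,t\}$ and fix an objective $w\in\mathbb R^{m\times n}$. Let $i\in[m]$, $0\le c\le\min\{k,m-i+1\}$, and $0\le s\le t\le n$. Denote by $F_{i,c}(s,t)$ the maximum weight of a sorted matrix in rows $i,\dots,m$ and columns $(s,t]$ with all column sums equal to $c$. For $c\in\{0,m-i+1\}$, there is only one such matrix. Otherwise, the recursion of [4] reads

$$F_{i,c}(s,t)=\max_{s\le u\le t}\Big\{\sum_{j\in(s,u]}w_{i,j}+F_{i+1,c-1}(s,u)+F_{i+1,c}(u,t)\Big\}.\tag{1}$$

We show that the speed-up of Knuth [9] and Yao [15] applies to it. The second claim below is an instance of the general principle of Martin, Rardin, and Campbell [11].

**Theorem 1.** *Linear optimization over $C^{=k}_{m,n}$ is possible with $\mathcal O(mn^2k)$ arithmetic operations, and $\operatorname{xc}(C^{=k}_{m,n})=\mathcal O(mn^3k)$.*

*Proof.* Each $F=F_{i,c}$ satisfies

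$$F(s,t)+F(s',t')\ge F(s,t')+F(s',t),\qquad s\le s'\le t\le t'.\tag{2}$$

To see this, let $(x_j)$ and $(y_j)$ be the columns of optimal matrices on $(s,t']$ and $(s',t]$, respectively. On $(s,t]$, take $x_j$ for $j\le s'$ and the lexicographic minimum of $x_j$ and $y_j$ afterwards. On $(s',t']$, take their maximum for $j\le t$ and $x_j$ afterwards. Both new matrices are feasible, and the total weight is unchanged.

Fix $i$ and $c$, and let $u(s,t)$ be the largest maximizer in (1). By (2), the advantage of a choice $u'$ over a choice $u<u'$ does not decrease if $s$ or $t$ grows, as long as both choices are admissible. Hence, $u(s,t-1)\le u(s,t)\le u(s+1,t)$ for $s<t$. For each value of $t-s$, the lengths of these search ranges telescope to $\mathcal O(n)$. Using prefix sums of $w$, each of the $\mathcal O(mk)$ tables is thus computed in time $\mathcal O(n^2)$.

For the second claim, regard the table entries as variables, and replace (1) and the initial values by $\mathcal O(mn^3k)$ linear constraints "$\ge$". This gives a system $AF\ge A'w$ over which the minimum of $F_{1,k}(0,n)$ is the maximum of $w$ over $C^{=k}_{m,n}$. By LP duality, $C^{=k}_{m,n}=\{A'^\top y: A^\top y=e,\ y\ge0\}$, where $e$ is the unit vector of this variable. □

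## 3. Faces of Orbitopes

Our goal is a face whose vertices carry ten coordinates, any two of which can be read off linearly. Three coordinates will be positions at which adjacent columns differ. The other seven will encode a row index together with a number of 1-entries.

From now on, *affine* functions of the matrix entries are understood to have integer coefficients that are polynomially bounded in the size of the matrix. This bound matters only for Theorem 11. A function on a set $\mathcal X$ of matrices is called affine if it is the restriction of such a function. A map $\pi$ on $\mathcal X$ with polynomially many values is *visible* if all indicators $\mathbb 1[\pi=a]$ are affine. Every polynomially bounded integer function of $\pi$ is then affine.

We call $\mathcal X$ *exposed* if it is the set of minimizers of an affine function $f$ over all sorted matrices of the given size. The minimizers of another affine function $g$ over $\mathcal X$ are then exposed by $Mf+g$, where $M$ exceeds the sum of the absolute coefficients of $g$. Thus, provided that some matrix remains, we may fix entries, restrict the values of a visible map, or require equality in valid affine inequalities. We will nest such steps only a bounded number of times, so the coefficients stay polynomial.

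Write $X\succeq X'$ if each column of $X$ is lexicographically at least the corresponding column of $X'$. An exposed set is *ranked* if some affine function $\rho$ satisfies $\rho(X)>\rho(X')$ for all distinct members $X\succeq X'$.

**Lemma 2.** *Replacing every column by $D$ adjacent copies turns a ranked set $\mathcal X$ into an exposed set.*

*Proof.* In a sorted matrix of the new size, let $X^d$ consist of the $d$-th column of each group of $D$ columns. These submatrices are sorted, and $X^1\succeq\dots\succeq X^D$. If $f$ exposes $\mathcal X$, minimizing $\sum_d f(X^d)$ puts all of them into $\mathcal X$. Minimizing $\rho(X^1)-\rho(X^D)$ afterwards makes them equal. □

The next construction splits a group $(l,r]$ of equal columns in a row that reveals $l+r$. Let $\nu$ be the number of columns and $H:=4\nu$. Let $e_a\in\{0,1\}^H$ be the $a$-th unit vector and $\bar e_a:=e_{a+1}+\dots+e_H$ its immediate lexicographic predecessor. For $0\le l<v<r\le\nu$, put $a:=H-2(l+r)$ and define the $H\times\nu$-matrix $S(l,v,r)$ by its columns:

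$$\mathbf 0\text{ on }(0,l],\qquad e_a\text{ on }(l,v],\qquad \bar e_a\text{ on }(v,r],\qquad \mathbf 1\text{ on }(r,\nu].$$

Note that $a$ is even and $4\le a\le H-4$.

**Lemma 3.** *Let $\mathcal X$ be a set of sorted matrices of equal size with $\nu$ columns, let $Z$ denote the submatrix in $H$ fixed consecutive rows, and fix columns $p<q$. Let $l,r$ be affine functions on $\mathcal X$ with $0\le l<p<q\le r\le\nu$ such that the columns in $(l,r]$ coincide above $Z$. Then there is an affine function $\Theta$ with*

$$\Theta+4(l+r)^2\ge0\quad\text{on }\mathcal X,\tag{3}$$

*where equality holds if and only if $Z=S(l,v,r)$ for some $p\le v<q$. On the set where equality holds, $(l,r)$ and $(l+r,v)$ are visible.*

*Proof.* Put $\lambda_j:=\sum_i(H+1-i)Z_{i,j}$ and $\mu_j:=\sum_i(1-Z_{i,j})$. Suppose that $(Z_{H,p},Z_{H,q})=(0,1)$. Then columns $p$ and $q$ first differ in a row $a<H$ of $Z$, where they read $(1,0)$. This row contributes $H+2-a$ to $\lambda_p+\mu_q$. Each earlier row contributes at least 1, with equality exactly for $(0,0)$. Each later row contributes at least 0, with equality exactly for $(0,1)$. Consequently,

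$$\Phi:=\lambda_p+\mu_q-(H+1)+(H+2)(Z_{H,p}+1-Z_{H,q})$$

is nonnegative on $\mathcal X$, and it vanishes if and only if columns $p$ and $q$ of $Z$ are $e_a$ and $\bar e_a$ for some $a<H$.

Consider the matrices with $\Phi=0$, on which $a$ is visible. Since no vector lies strictly between $e_a$ and $\bar e_a$, columns $p,\dots,q$ of $Z$ equal $e_a$ up to some position $v$ and $\bar e_a$ afterwards. A column $j$ with $l<j<p$ is at least $e_a$, so $\lambda_j\ge H+1-a$, with equality only for $e_a$. A column $j\in(q,r]$ is at most $\bar e_a$, so $\mu_j\ge a$, with equality only for $\bar e_a$. Therefore,

$$\Psi:=\sum_{j<p}\lambda_j+\sum_{j>q}\mu_j-(p-1-l)(H+1-a)-(r-q)a\ \ge\ 0,$$

and $4\Psi+(a-H+2(l+r))^2$ vanishes if and only if $Z=S(l,v,r)$. In this expression the terms $a(l+r)$ cancel, so it equals $\Theta_0+4(l+r)^2$ with $\Theta_0$ affine. Take $\Theta:=\Theta_0+M\Phi$, where $M>|\Theta_0|$ on all binary matrices.

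Finally, let $Z=S(l,v,r)$. For $j\le p$ we have $Z_{i,j}=\mathbb 1[a=i]\,\mathbb 1[l<j]$. For odd $i$ and $p\le j\le q$ we have $Z_{i,j}=\mathbb 1[a<i]\,\mathbb 1[v<j]$. As $a$ is even, every indicator of $(a,l)$ or $(a,v)$ is a signed sum of at most four entries. □

Inequality (3) is affine only if $(l+r)^2$ is. We will add two such inequalities for which just the sum of the quadratic terms is known to be affine. Abboud and Dahlgaard [1] use a similar cancellation for distances in planar grids. Let

$$\nu:=7N+3,\qquad U:=\{N+1+3i: i\in[N]\},\qquad T:=\{4N+2+3i: i\in[N]\}.$$

**Lemma 4.** *For every $N\ge1$, there is a ranked set of $(16\nu+5)\times\nu$-matrices $G(s,t,u)$, indexed by $(s,t,u)\in[N]\times T\times U$, with the following properties.*

*(a) The pairs $(s,t)$, $(s,u)$, and $(t,u)$ are visible.*

*(b) The first column has a constant sum.*

*(c) For each $x\in\{s,t,u\}$ and each possible value $j$ of $x$, there are two columns that are equal if $x\ne j$ and have two distinct constant sums if $x=j$.*

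*Proof.* Let $\Pi(j)$ be the binary $2\times\nu$-matrix whose zeros are in column $j$ of the first row and in columns $j-1,j$ of the second row. The first row of $G(s,t,u)$ has its 1-entries exactly in $[s]$. Below it, we stack the six blocks

$$S(s,t,\nu),\quad \Pi(t),\quad S(s,u,t-2),\quad \Pi(u),\quad S(s,N+1,u-2),\quad S(u,4N+2,t-2).$$

Each block splits one maximal group of previously equal columns in the correct order and leaves the other groups intact. Thus, the matrix is sorted. Its columns $i$ and $i+1$ differ exactly for

$$i\in\{s,\ N+1,\ u-2,\ u-1,\ u,\ 4N+2,\ t-2,\ t-1,\ t\}.\tag{4}$$

We expose these matrices from top to bottom. Fixing $X_{1,1}=1$ and $X_{1,N+1}=0$ yields the first row and makes $s$ visible. Apply Lemma 3 to the first block with $(l,p,q,r)=(s,4N+3,\nu,\nu)$. Since $(s+\nu)^2$ is affine, we may require equality in (3). The block becomes $S(s,t,\nu)$, the pair $(s,t)$ becomes visible, and we restrict $t$ to $T$.

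In the second block, fix to 1 the entries of the first row outside $T$ and those of the second row outside $T\cup(T-1)$. For $j\in T\setminus\{t\}$, columns $j-1$, $j$, and $j+1$ coincide above the block, and column $j+1$ has been fixed to ones. Hence, all three consist of ones. Minimizing the sum of the block now gives $\Pi(t)$.

For the third block, use Lemma 3 with $(l,p,q,r)=(s,N+2,4N+2,t-2)$. Here (3) is affine because $(s,t)$ is visible. We obtain $S(s,u,t-2)$ with $(s+t,u)$ visible, and we restrict $u$ to $U$. The fourth block is treated like the second.

In the fifth block, fix all columns $j\ge4N+2$ to $\mathbf 1$. The columns in $(u,t-2]$ coincide above this block, so sortedness makes all of them equal to $\mathbf 1$ in it. Thus, they still coincide above the sixth block. Lemma 3 now applies to the last two blocks simultaneously, with $(l,p,q,r)$ equal to

$$(s,N+1,N+2,u-2)\qquad\text{and}\qquad(u,4N+2,4N+3,t-2).$$

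The sum of the two inequalities (3) is affine, because

$$(s+u-2)^2+(u+t-2)^2=s^2+t^2+2(s+t)(u-2)+2(u-2)^2.$$

Requiring equality leaves exactly the matrices $G(s,t,u)$ and makes $(s,u)$ and $(t,u)$ visible. This proves (a).

If $G(s,t,u)\succeq G(s',t',u')$, then the first row, the first block, and the third block show that $(s,t,u)$ is lexicographically at least $(s',t',u')$. Hence, $\rho=\nu^2s+\nu t+u$ ranks the set.

The first column has sum 5. For (c), use columns $j,j+1$ for $s$, and columns $j-1,j$ for $t$ and $u$. By (4), they are equal if $x\ne j$. If $x=j$, their sums are $(5,7)$ for $s$, $(3H+4,3H+3)$ for $t$, and $(H+5,H+4)$ for $u$. □

Next, we allow a matrix to be placed in any one of $B$ *rounds*. A new first column, the *guard*, marks the chosen round. The remaining columns are called *main* columns.

**Lemma 5.** *Let $\mathcal G$ be a set of $h\times\nu$-matrices exposed by $\langle w,\cdot\rangle$, where $w$ has no zero entry, and let $P_{i,j}:=\mathbb 1[w_{i,j}<0]$. Let $E_1,\dots,E_B$ be binary matrices with $\nu$ columns. Assume that every $G\in\mathcal G$ has pairwise distinct columns, or that $h=0$ and all $E_\beta$ consist of ones. For $b\in[B]$ and $G\in\mathcal G$, form $Y(b,G)$ by stacking, for $\beta=1,\dots,B$,*

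$$\begin{pmatrix}0&0\\0&0\\0&0\end{pmatrix}\text{ if }\beta<b,\qquad \begin{pmatrix}1&0\\0&G\\0&E_\beta\end{pmatrix}\text{ if }\beta=b,\qquad \begin{pmatrix}0&0\\0&P\\0&E_\beta\end{pmatrix}\text{ if }\beta>b,$$

*followed by the row $(0,1,\dots,1)$. The three alternatives have the same size and start with a single row. Then these matrices form an exposed set, on which $b$ is visible and all functions $\mathbb 1[b=\beta]\,G_{i,j}$ are affine.*

*Proof.* Under either assumption, $Y(b,G)$ is sorted. Fix the last row. In the first row of each round, fix the main entries to 0, and in all other rows, fix the guard to 0. Since the second column is nonzero, so is the guard. We require it to have exactly one 1-entry, say in round $b$. Then $b$ is visible, and by sortedness all rows above this entry vanish.

Let $Y^\beta$ and $Z^\beta$ be the blocks of round $\beta$ at the places of $G$ and $E_\beta$. The block $Y^b$ is sorted, and $P$ is the unique minimizer of $w$ over all binary matrices. If $\omega$ is the value of $w$ on $\mathcal G$, then

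$$\sum_{\beta=1}^B\big(\langle w,Y^\beta\rangle+\|Z^\beta-E_\beta\|_1\big)\ \ge\ \omega+(B-b)\langle w,P\rangle+\sum_{\beta<b}\|E_\beta\|_1 .$$

Both sides are affine, and equality holds exactly for the matrices $Y(b,G)$. On these, $\mathbb 1[b=\beta]\,G_{i,j}=Y^\beta_{i,j}-\mathbb 1[b<\beta]\,P_{i,j}$. □

If $h=0$ and each $E_\beta$ is a single row of ones, we speak of a *counter*. Its main columns coincide. Their common sum $B-b+2$ is the *value* of the counter. It is visible and ranges over $\{2,\dots,B+1\}$.

The column constraints enter in the next lemma, where they force counters at the bottom of the matrix to display the column sums of its upper part. We denote the $j$-th column sum of $G$ by $\kappa_j(G)$. For functions $\tau_1,\dots,\tau_D\colon[B]\to\mathbb Z$, we put

$$\Delta_\beta:=\max_{d}|\tau_d(\beta+1)-\tau_d(\beta)|,\qquad \Delta:=\sum_{\beta<B}\Delta_\beta .$$

**Lemma 6.** *Let $\mathcal G$ be a ranked set of $h\times\nu$-matrices, $K\ge1$, $D\ge2$, and $\tau_1,\dots,\tau_D\colon[B]\to\mathbb Z$. Put $n':=2D\nu+4$. For some $k'\le m'=\mathcal O(K+B(h+D\nu)+\Delta)$, the polytope $C^{=k'}_{m',n'}$ has a face whose vertices carry parameters $(b,c,G)\in[B]\times\mathbb Z\times\mathcal G$ with the following properties. All triples with $0\le c\le K$ occur, the entries of $G$ are affine, and $c+\tau_d(b)+\kappa_j(G)$ is visible for every $d\in[D]$ and $j\in[\nu]$.*

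*Proof.* First, replace column $j$ by copies $(j,1),\dots,(j,D)$, and append the identity matrix of order $D\nu$ at the bottom. The resulting matrices have $h_1:=h+D\nu$ rows and pairwise distinct columns. By Lemma 2, they are exposed by some $w$. Let $w'$ have the entry $1-D$ in the first $h$ rows of the columns $(j,1)$, and the entry 1 elsewhere. Then $\langle w',\cdot\rangle$ is constant on our set. Thus, for large $M$, the weights $Mw+w'$ expose the same set and have no zero entry.

Second, apply Lemma 5. The matrix $E_B$ has no rows. For $\beta<B$, the matrix $E_\beta$ has $h_1+2\Delta_\beta$ rows, and its column $(j,d)$ has sum

$$h_1-\kappa_{(j,d)}(P)+\Delta_\beta+\tau_d(\beta)-\tau_d(\beta+1),$$

which lies between 0 and $h_1+2\Delta_\beta$. Put $\sigma(b):=\sum_{\beta=b}^{B-1}(h_1+\Delta_\beta)$. If round $b$ is chosen, the whole column $(j,d)$ has sum

$$\kappa_j(G)+2+\sigma(b)+\tau_d(b)-\tau_d(B).$$

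Third, place a counter with value $\gamma\in\{2,\dots,K+\sigma(1)+2\}$ on top. Its main columns are the $D\nu+1$ present columns, and its guard is continued by zeros. Since the main columns coincide in the counter, the part below them may be any sorted matrix. Hence, the stacked matrices form an exposed set $\mathcal Y$. Define $c:=\gamma+\sigma(b)-\sigma(1)-2$. For all $b$ and $G$, every $c\in\{0,\dots,K\}$ occurs, and column $(j,d)$ has sum

$$c+\tau_d(b)+\kappa_j(G)+\big(\sigma(1)+4-\tau_d(B)\big).\tag{5}$$

If $Y\succeq Y'$ in $\mathcal Y$, the two guards show that $(\gamma,-b)$ is lexicographically at least $(\gamma',-b')$, and in the case of equality $G\succeq G'$. So $\mathcal Y$ is ranked by $M^2\gamma-Mb+\rho(G)$ for large $M$. Each of its members has pairwise distinct columns.

Fourth, let $h_2$ be the current number of rows and $k':=h_2+2$. Double every column, using Lemma 2. Below each pair of equal columns, append a counter with values $2,\dots,k'$ whose guard is the left column. All pairs use the same rows for this. Different pairs are already distinct, so sortedness imposes conditions only within pairs, and the result is exposed. Finally, append $k'$ rows in which the right column of each pair is zero and the left column is unrestricted.

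The matrices of this exposed set with all column sums equal to $k'$ are the vertices of a face of $C^{=k'}_{m',n'}$. If a column of $Y\in\mathcal Y$ has sum $y$, its right copy forces the counter below it to have value $k'-y\in\{2,\dots,k'\}$. Its left copy can be filled up in the last $k'$ rows. Thus, every $Y$ occurs, and all column sums (5) are visible. The bound on $m'$ follows by counting rows. □

Lemma 6 shows us several shifts $c+\tau_d(b)$, but every change of a function $\tau_d$ costs rows. We therefore need slowly varying shifts that reveal all pairs of coordinates in some encoding of $(b,c)$. We use a number system with growing bases, which keeps the total loss bounded by a constant.

**Lemma 7.** *For all integers $1\le B_0\le K$, there are $B\le B_0$, a set $\mathcal C\subseteq\{0,\dots,K\}$, functions $\tau_1,\dots,\tau_7\colon[B]\to\mathbb Z$ with $\Delta=\mathcal O(B)$, and a surjection*

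$$(z_1,\dots,z_7)\colon[B]\times\mathcal C\to V_1\times\dots\times V_7$$

*such that $\prod_p|V_p|=\Omega(B_0K)$ and each pair $(z_p,z_q)$ is a function of $c+\tau_d(b)$ for some $d\in[7]$.*

*Proof.* For an integer $x\ge16$, the seven numbers $30px+1$, $p\in[7]$, are pairwise coprime. Indeed, a common prime divisor for $p\ne q$ would divide $p-q$, and hence 30. Let $Q(x)$ be their product, and put

$$g(x):=\lfloor\sqrt{Q(x)}/2\rfloor,\qquad a(x):=\lceil Q(x)/g(x)\rceil,\qquad \ell(x):=(210x+1)^3 .$$

Both $g$ and $a$ are of order $x^{7/2}$. Moreover, $\ell\le 10^7x^3\le g$, because $Q\ge10^{14}x^7$. It follows that

$$a\ge4g\ge2(g+\ell),\qquad a\,(g+\ell)\le\big(1+\mathcal O(x^{-1/2})\big)Q.\tag{6}$$

Let $J\ge0$ be maximal with $\prod_{j=1}^Ja((j+1)^4)\le B_0$. Put $x_j:=(j+1)^4$ for $j<J$. If $J\ge1$, let $x_J\ge(J+1)^4$ be maximal with $B:=\prod_{j=1}^Ja(x_j)\le B_0$. If $J=0$, let $B:=1$. The two maximality conditions give $B=\Omega(B_0)$ and $x_j=\mathcal O(j^8)$ for all $j$. Write $Q_j,g_j,a_j,\ell_j$ for the values at $x_j$, and put

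$$A_j:=\prod_{i\le j}a_i,\qquad \Gamma_j:=\prod_{i\le j}(g_i+\ell_i).$$

By (6), we have $A_j\ge2^j\Gamma_j$. In particular, $g_{J+1}:=\lfloor K/\Gamma_J\rfloor\ge1$. Expand $b-1=\sum_{j=1}^Jb_jA_{j-1}$ with $0\le b_j<a_j$, and let

$$\mathcal C:=\Big\{\sum_{j=1}^{J+1}c_j\Gamma_{j-1} : c_j\in\{0,\dots,g_j-1\}\Big\}.$$

Define $z_p$ as the vector of the residues of $c_j+g_jb_j$ modulo $30px_j+1$ for $j\in[J]$, and append $c_{J+1}$ to $z_1$. Since $c_j+g_jb_j$ runs through at least $Q_j$ consecutive integers, the Chinese remainder theorem shows that all combinations of values occur. Their number is $g_{J+1}\prod_jQ_j$. By (6) and $\sum_jx_j^{-1/2}<1$, this is $\Omega(g_{J+1}\Gamma_JA_J)=\Omega(KB_0)$.

Let $L_1,\dots,L_7\subseteq[7]$ be the lines of the Fano plane, which are triples covering all pairs. Let $\delta_{d,j}<\ell_j$ be the remainder of $g_jb_j$ modulo $\prod_{p\in L_d}(30px_j+1)$, and put

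$$\tau_d(b):=\sum_{j=1}^J\delta_{d,j}\,\Gamma_{j-1}.$$

Because $c_j+\delta_{d,j}<g_j+\ell_j$, no carry occurs in $c+\tau_d(b)$. This sum therefore determines $c_{J+1}$ and all $c_j+\delta_{d,j}$, and hence $z_p$ for every $p\in L_d$.

As $b$ runs through $[B]$, the digit $b_j$ changes at most $B/A_{j-1}$ times. Since $\ell_j=\mathcal O(j^{24})$, we obtain

$$\Delta\le\sum_j\frac{B}{A_{j-1}}\,\ell_j\Gamma_{j-1}\le B\sum_j\ell_j2^{1-j}=\mathcal O(B).\qquad\square$$

We can now assemble the face.

**Theorem 8.** *There is a constant $k_0$ such that the following holds for $21\le n\le k\le m/2$ with $k\ge k_0$. There are a face of $C^{=k}_{m,n}$ and a surjection $(\iota,z_1,\dots,z_{10})$ from its vertices onto a set $[R]\times V_1\times\dots\times V_{10}$ of size $\Omega(mn^2k)$ such that all triples $(\iota,z_p,z_q)$ are visible. An affine function exposing the face can be computed in polynomial time. After polynomial preprocessing, the coefficients of a function of $(\iota,z_p,z_q)$ can be computed from its table in time $\mathcal O(mn)$.*

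*Proof.* Let $\varepsilon\le1/165$ be a small positive constant, $k_0:=\lceil1/\varepsilon\rceil$, and $K:=\lfloor\varepsilon k\rfloor$. If $\varepsilon n\ge1$, let $\mathcal G$ be the set of Lemma 4 for $N:=\lfloor\varepsilon n\rfloor$. Otherwise, put $N:=1$, let $\mathcal G$ consist of the matrix with one column and no rows, and regard $s,t,u$ as constants. In both cases $N\le K$.

Apply Lemma 7 with $B_0:=\lfloor K/N\rfloor$, and then Lemma 6 with $D=8$ and $\tau_8:=0$. The number of columns is $n'=112N+52$ in the first case and $n'=20$ in the second, so $n'<n$. Furthermore, $m'=\mathcal O(K)$ with a constant independent of $\varepsilon$. We choose $\varepsilon$ such that $m'<k$.

Since $\kappa_1(G)$ is constant, each $c+\tau_d(b)$ is visible. In particular, $c$ is visible, and we restrict it to $\mathcal C$. On the resulting face $F'$, take $z_1,\dots,z_7$ from Lemma 7 and put $(z_8,z_9,z_{10}):=(s,t,u)$. All combinations of values occur, and their number is $\Omega(B_0KN^3)=\Omega(n^2k^2)$.

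The pairs among $z_1,\dots,z_7$ are visible by Lemma 7, and those among $s,t,u$ by Lemma 4(a). For the mixed pairs, it suffices to show that $(x,y)$ is visible for $x\in\{s,t,u\}$ and $y=c+\tau_d(b)$. Fix a value $j$ of $x$. Let $i,i'$ be the columns from Lemma 4(c), with sums $\kappa\neq\kappa'$ if $x=j$. The values of $y$ lie in an interval of length $\mathcal O(K)$. Given a function $g$ on this interval, we can recursively define $f$ such that $f(y+\kappa)-f(y+\kappa')=g(y)$. Then

$$f\big(y+\kappa_i(G)\big)-f\big(y+\kappa_{i'}(G)\big)=\mathbb 1[x=j]\,g(y),\tag{7}$$

and the left-hand side is affine by Lemma 6.

To use all $m$ rows, put $R:=\lfloor m/k\rfloor-1\ge m/(3k)$. Consider sorted matrices with a guard, $n'$ main columns, and all column sums equal to $k'$. They consist of $R$ rounds and $k'-1$ final rows, where round $i$ has one initial row and $m'$ further rows with main block $X^i$. Fix all main entries outside the blocks $X^i$ to 0. Fix the guard to 0 next to these blocks and to 1 in the final rows.

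The guard then has a 1-entry in exactly one initial row, say that of round $\iota$, and all earlier rounds vanish. Thus, $\sum_i i\,\|X^i\|_1\ge n'k'\iota$. We require equality, which means $X^i=0$ for all $i\ne\iota$. Now $X^\iota$ is an arbitrary vertex of $C^{=k'}_{m',n'}$. For every affine $f$, the function $\mathbb 1[\iota=i]\,f(X^\iota)=f(X^i)-\mathbb 1[\iota\ne i]\,f(0)$ is affine. Hence, we may restrict $X^\iota$ to $F'$, and all triples $(\iota,z_p,z_q)$ become visible.

Append $k-k'$ rows of ones, which gives $R(m'+1)+k-1\le m$ rows. Fill up with zero rows, and add copies of the column $(1,\dots,1,0,\dots,0)^\top$ with sum $k$ on the left. As this only fixes entries, we arrive at a face of $C^{=k}_{m,n}$.

All steps are explicit and take polynomial time. Once they are done, a function of $(z_p,z_q)$ is converted into coefficients in time $\mathcal O(KN)$. Indeed, the indicators from Lemma 3 use at most four entries and those of a counter use one. The substitution in Lemma 5 takes linear time, and (7) needs $\mathcal O(K)$ steps for each $j$. Over all rounds, this is $\mathcal O(RKN)=\mathcal O(mn)$. □

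## 4. Lower Bounds

We use the following consequence of the theorem of Yannakakis [14]. Consider a matrix whose entries are the values of nonnegative affine functions on a polytope $P$ at vertices of $P$. Then its positive entries can be covered by $\operatorname{xc}(P)+1$ *rectangles*, i.e., submatrices without a zero entry. Moreover, passing to a face does not increase $\operatorname{xc}$.

Our matrix has the unique disjointness pattern of Fiorini et al. [3], and we count disjoint pairs as Kaibel and Weltge [8] do. Related bounds for correlation polytopes of graphs, see Aboulker et al. [2], lose a constant factor in the exponent. We therefore include a count that loses only a constant factor overall.

**Theorem 9.** *For $21\le n\le k\le m/2$, we have $\operatorname{xc}(C^{=k}_{m,n})=\Omega(mn^2k)$. For every fixed $n\ge21$ and all $1\le k\le m/2$, we have $\operatorname{xc}(C^{=k}_{m,n})=\Theta(mk)$.*

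*Proof.* The first column ranges over a hypersimplex of dimension $m-1$, so $\operatorname{xc}(C^{=k}_{m,n})\ge m-1$. This settles the lower bounds for bounded $k$, and the upper bound is part of Theorem 1. We may thus assume that Theorem 8 applies.

Let $V$ be the disjoint union of $V_1,\dots,V_{10}$, and view $z=(z_1,\dots,z_{10})$ as a subset of $V$. For $i\in[R]$ and $W\subseteq V$, the function

$$\mathbb 1[\iota=i]\,\big(|z\cap W|-1\big)^2$$

is nonnegative. It is a sum of functions of the triples $(\iota,z_p,z_q)$, and hence affine on the face. Form the matrix of these values, with rows $(i,W)$ and one column for each $(\iota,z)$. Call an entry *disjoint* if $i=\iota$ and $z\cap W=\emptyset$. There are $2^{|V|-10}R\prod_p|V_p|$ disjoint entries, and all are positive.

A nonempty rectangle involves only one value $i=\iota$. It is thus given by families $\mathcal W$ and $\mathcal Z$ with $|z\cap W|\ne1$ for all $W\in\mathcal W$ and $z\in\mathcal Z$. Put

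$$A_p(W):=\{z_p : z\in\mathcal Z,\ z\cap W=\emptyset\}.$$

For fixed $p$, we claim that $(W,A)\mapsto W\cup A$ is injective on the pairs with $W\in\mathcal W$ and $A\subseteq A_p(W)$. Indeed, a tuple $z\in\mathcal Z$ meets $W\cup A$ in exactly one element if and only if $z\cap W=\emptyset$ and $z_p\in A$. So $A$ is recovered as the set of $p$-th coordinates of these tuples, and $W$ is the rest of the union. Consequently,

$$\sum_{W\in\mathcal W}2^{|A_p(W)|}\le2^{|V|}.$$

By the inequality of arithmetic and geometric means and $x^{10}\le10^{10}2^x$ for $x\ge0$, the number of disjoint entries in the rectangle is at most

$$\sum_{W\in\mathcal W}\prod_{p=1}^{10}|A_p(W)|\le\frac1{10}\sum_{p=1}^{10}\sum_{W\in\mathcal W}|A_p(W)|^{10}\le10^{10}\,2^{|V|}.$$

Every cover therefore has at least $20^{-10}R\prod_p|V_p|=\Omega(mn^2k)$ rectangles. □

The lower bound carries over to the packing and covering variants, whose column sums are at most $k$ and at least $k$, respectively, because both have $C^{=k}_{m,n}$ as a face. The part of the construction that does not use the column constraints gives a bound for full orbitopes.

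**Corollary 10.** *For $n\le m$, we have $\operatorname{xc}(O_{m,n})=\Omega(mn^2)$.*

*Proof.* For bounded $n$, the dimension suffices. Otherwise, take the set of Lemma 4 with $N=\lfloor\varepsilon n\rfloor$ for a small constant $\varepsilon$. Apply the first step of the proof of Lemma 6 with $D=2$, and then Lemma 5 with empty matrices $E_\beta$ and as many rounds as fit, so that $B=\Omega(m/n)$. After padding with zero rows and columns, we get a face of $O_{m,n}$ on which $(b,s,t)$, $(b,s,u)$, and $(b,t,u)$ are visible. The above count, with three sets instead of ten, gives $\Omega(BN^3)=\Omega(mn^2)$. □

We turn to running times, measured on a word RAM with polynomially bounded integer weights. The *minimum weight clique hypothesis* for cliques of size 10 states that, for no $\varepsilon>0$, a lightest such clique in an edge-weighted graph with $\eta$ nodes can be found in time $\mathcal O(\eta^{10-\varepsilon})$, see Vassilevska Williams [12]. The *orthogonal vectors problem* asks whether two lists of $\eta$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list. By Williams [13], solving it in time $\eta^{2-\varepsilon}D^{\mathcal O(1)}$ would refute the strong exponential time hypothesis.

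**Theorem 11.** *Let $\varepsilon,\delta>0$.*

*(a) Let $n=n(m)$ and $k=k(m)$ be computable in time polynomial in $m$, with $21\le n\le k\le m/2$ and $k\ge m^\delta$ for large $m$. If one can optimize over $C^{=k}_{m,n}$ in time $\mathcal O((mn^2k)^{1-\varepsilon})$, then a minimum weight 10-clique can be found in time $\mathcal O(\eta^{10-\varepsilon'})$ for some $\varepsilon'>0$.*

*(b) If one can optimize over all $C^{=k}_{m,n}$ in time $(mk)^{1-\varepsilon}n^{\mathcal O(1)}$, then the orthogonal vectors problem can be solved in time $\eta^{2-\varepsilon'}D^{\mathcal O(1)}$ for some $\varepsilon'>0$.*

*Proof.* We may assume $\varepsilon\le1/2$.

(a) Choose a constant $\lambda\ge4$ such that the construction and preprocessing of Theorem 8 take time $\mathcal O(m^\lambda)$, and put $m:=\lceil\eta^{1/\lambda}\rceil$. Take ten copies of the node set, and give a prohibitive weight to all pairs that do not come from an edge. Cover the $p$-th copy by $\mathcal O(\eta/|V_p|)$ sets of size $|V_p|=\mathcal O(m)$. This gives $\mathcal O(\eta^{10}/\prod_p|V_p|)$ subproblems, which we group into $\mathcal O(\eta^{10}/(mn^2k))$ batches of size $R$, with repetitions if necessary.

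Within a batch, the weight of the clique $z$ in subproblem $\iota$ is a sum of 45 functions of triples $(\iota,z_p,z_q)$. It is thus an affine function, which we compute in time $\mathcal O(mn)$. After adding a large multiple of the function exposing the face, one minimization over $C^{=k}_{m,n}$ solves the batch. The total time is

$$\mathcal O\Big(\eta+\eta^{10}\big((mn^2k)^{-\varepsilon}+(nk)^{-1}\big)\Big)=\mathcal O\big(\eta^{10-\min\{\varepsilon,\delta\}/\lambda}\big).$$

(b) We may assume that $D\ge2$ and that the last coordinate of all vectors is 0. Consider sublists $x^1,\dots,x^B$ and $y^1,\dots,y^B$. Apply Lemma 6 to the matrix with one column and no rows, with $K:=2B$ and $\tau_d(b):=x^b_d$. Then $n'=2D+4$ and $k'\le m'=\mathcal O(BD)$. Since $\tau_D=0$, we may restrict $c$ to $\{2,4,\dots,2B\}$. Now $c+\tau_d(b)$ determines both $c$ and $x^b_d$. Hence, $\langle x^b,y^{c/2}\rangle$ is affine on the face, and its minimum is found in time $B^{2-2\varepsilon}D^{\mathcal O(1)}$.

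Split both lists into sublists of length $B$. The face depends only on the first sublist, so the total time is

$$\frac{\eta}{B}\,(BD)^{\mathcal O(1)}+\eta^2B^{-2\varepsilon}D^{\mathcal O(1)}.$$

Taking for $B$ a sufficiently small power of $\eta$ proves the claim. □

## 5. Conclusions

In this paper, we embedded clique problems into faces of column constrained orbitopes, losing only a constant factor against the number $mn^2k$ of states of the dynamic program. For $21\le n\le k\le m/2$, this number is a lower bound, up to a constant, on the size of every extended formulation. It is an upper bound on the order of the running time for all parameters.

Our size bounds count inequalities rather than variables, and their constants are too small to say anything about instances of practical size. For growing $n$, a factor of $n$ separates the sizes in Theorems 1 and 9. The construction also needs 21 columns, so it does not decide whether the two-column formulation of [4] can be improved. It would be interesting to find the least number of columns for which $\Omega(mk)$ inequalities are necessary.

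## References

[1] A. Abboud and S. Dahlgaard. Popular conjectures as a barrier for dynamic planar graph algorithms. In *Proceedings of FOCS*, 2016.

[2] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. arXiv:1806.00541, 2018.

[3] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[4] C. Hojny, M. E. Pfetsch, and A. Schmitt. Extended formulations for column constrained orbitopes. optimization-online.org/2017/06/6092, 2017.

[5] V. Kaibel and A. Loos. Branched polyhedral systems. In *Proceedings of IPCO*, 2010.

[6] V. Kaibel and A. Loos. Finding descriptions of polytopes via extended formulations and liftings. arXiv:1109.0815, 2011.

[7] V. Kaibel and M. E. Pfetsch. Packing and partitioning orbitopes. *Mathematical Programming*, 114(1):1–36, 2008.

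[8] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53(2):397–401, 2015.

[9] D. E. Knuth. Optimum binary search trees. *Acta Informatica*, 1:14–25, 1971.

[10] A. Loos. *Describing orbitopes by linear inequalities and projection based tools*. PhD thesis, Universität Magdeburg, 2011.

[11] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.

[12] V. Vassilevska Williams. On some fine-grained questions in algorithms and complexity. In *Proceedings of the International Congress of Mathematicians*, 2018.

[13] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.

[14] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.

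[15] F. F. Yao. Efficient dynamic programming using quadrangle inequalities. In *Proceedings of STOC*, 1980.
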